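\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cost}{\mathrm{cost}}

\title{\textbf{The Redundancy of Systematic Codes for\\ Service Rate Regions with Hot Objects}}
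\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many servers a coded storage system needs for its service rate region to contain a prescribed polytope. Our polytopes describe hot data: each of $k$ objects is requested at a fixed rate $b<1$, except for those in an unknown hot set, which are requested at a fixed rate $t>2-b$. If any $T$ objects can be hot, we prove that the least redundancy of a systematic linear code is $\Theta(T\log(ek/T))$, uniformly over all finite fields. For $b>1/2$, the same holds among all linear codes. For an arbitrary family of hot sets, we give a combinatorial parameter that determines the least redundancy of a systematic code up to a logarithmic factor. It does so up to a constant factor when the family is a matroid or respects a popularity ranking. Finally, for integer allocations over $s$ uses of the system, with $b=0$ and a fixed integer $t\ge3$, the least redundancy of a systematic code is $T(k/T)^{1/(s+1)}$ up to a factor $O(\log(ek/T))$.
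\end{abstract}

\section*{Introduction}

At any given time, a few of the objects in a distributed storage system are typically \emph{hot}: they are requested more often than a single server can handle. If the hot objects were known in advance, it would suffice to replicate them. When they are not, replication has to be applied to every object that might become hot, and the size of the system is multiplied by the peak request rate. It is natural to ask how much of this cost can be avoided by coding.

The \emph{service rate region} makes the question precise. If $k$ objects are stored on $n$ servers of unit capacity by means of a generator matrix $G$, then the request rates that the system supports form a polytope $\Lambda(G)\subseteq\R^k$. Akta\c{s} et al.~\cite{aktas} single out two problems: computing $\Lambda(G)$ for a given $G$, and designing $G$ so that $\Lambda(G)$ contains a given region with few servers. The first has been studied for many classes of codes; see e.g.~\cite{aktas,lyMDS,lyRM,hamming,yadav}. Less is known about the second. Kazemi et al.~\cite{kazemi} give integer programming bounds and optimal binary schemes for $k=2$. K\i l\i\c{c} et al.~\cite{kilic} give bounds for simplices, which meet when the rates are divisible by suitable powers of two, up to $2^{k-1}$. These results do not determine the order of the redundancy $n-k$ when there are many objects and the rates are bounded.

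Our starting point is the work of Alfarano, K\i l\i\c{c}, Ravagnani, and Soljanin~\cite{polytope}. They show that, for a systematic matrix $G$, the size $\delta(G)$ of the largest simplex in $\Lambda(G)$ lies between the availability plus one and the minimum distance. These two parameters have very different costs. A fixed minimum distance can be achieved with redundancy $O(\log k)$. Availability two already requires redundancy $\Omega(\sqrt k)$ for systematic linear codes~\cite{rao,wootters}, and a systematic linear batch code for $3T$ requests requires $\Omega(\sqrt{kT})$~\cite{li}. It is also shown in~\cite{polytope} that every rational point of $\Lambda(G)$ is reached by an integer allocation over some number $s$ of uses of the system. The case $s=1$ is the setting of batch codes and their variants~\cite{ishai,kazemi2,kong}. This raises the question of how much storage is saved by letting $s$ grow.

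The closest earlier result is due to Ly and Soljanin~\cite{lydesign}; see also~\cite{hamming}. They determine the largest rate of a single object when the dual codewords of minimum weight form a 2-design, and obtain $\delta(G)=3$ for systematic binary Hamming codes. Applied to Reed--Muller codes of high rate, this approach gives $\delta(G)\ge t$ with redundancy $(\log k)^{O(\log t)}$.

\bigskip

\noindent\textbf{Contributions.} \,
We fix a background rate $0\le b<1$ and a peak rate $t>2-b$. If any $T$ objects can be hot at once, we show that the least redundancy of a systematic linear code is
$$\Theta\bigl(T\log(ek/T)\bigr) \qquad\text{for all } 1\le T\le k.$$
The constants depend only on $b$ and $t$; we do not determine their optimal values. The construction uses only sums of objects, while the lower bound holds over every finite field. Large fields therefore save at most a constant factor. For $b>1/2$, the lower bound also covers non-systematic matrices. As a special case of the construction, $\delta(G)\ge t$ can be achieved with redundancy $O(t^2\log k)$.

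More generally, we allow any family $\mF$ of hot sets, and attach to it a parameter $\Gamma(\mF)$ that counts disjoint hot sets of each size. The least redundancy of a systematic code lies between $\Gamma/\log(2+\Gamma)$ and $\Gamma$, up to constants. It has order $\Gamma$ when $\mF$ is a matroid or respects a popularity ranking. For other families, the lower estimate is attained up to a factor $O(\log\log\Gamma)$. The main step is to prove that the costs of hot sets of different sizes add up, even if these sets are never hot together.

We also quantify the role of $s$. For $b=0$ and a fixed integer $t\ge3$, the least redundancy of a systematic code that serves any $T$ hot objects within $s$ uses is $T(k/T)^{1/(s+1)}$, up to a factor $O(\log(ek/T))$. The optimal order $T\log(ek/T)$ is reached precisely when $s=\Omega(\log(ek/T))$.

Several of our tools have precedents. Expanders and sparse graphs were used for batch codes in~\cite{ishai,rawat}. Our allocation combines the unique neighbor argument of~\cite{sipser} with a closure step like the one in~\cite{buhrman}. Bounding the redundancy by multiplying dual codewords goes back to~\cite{rao,wootters,li}. The families in Subsection~\ref{subs:gap} adapt a construction of induced matchings from~\cite{fischer}.

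Section~\ref{sec:1} describes the model and states the main theorem. Section~\ref{sec:2} constructs the codes, and Section~\ref{sec:3} proves the outer bounds. In Section~\ref{sec:4} we compare the two and complete the proof of the main theorem. Section~\ref{sec:5} treats integer allocations. The appendix lists the standard inequalities that we use.

\section{System Model and Problem Formulation}
\label{sec:1}

This section recalls the service rate region, introduces the polytopes that we want to cover, and states our main results. We let $q$ be a prime power and write $[k]=\{1,\dots,k\}$. The indicator vector of $I\subseteq[k]$ is $\one_I\in\R^k$, and $\one=\one_{[k]}$. Logarithms are natural.

\subsection{The Service Rate Region}

We follow the model of~\cite{polytope}. A system is given by a matrix $G\in\F_q^{k\times n}$ of rank $k$, with nonzero columns $G^1,\dots,G^n$. If $x\in\F_q^k$ lists the objects, then server $j$ stores the $j$-th entry of $xG$. The \textbf{redundancy} of $G$ is $n-k$. Server $j$ is a \textbf{systematic node} for object $i$ if $G^j$ is a nonzero multiple of $e_i$. We call $G$ \textbf{systematic} if $G^i=e_i$ for all $i\in[k]$; its other servers are then \textbf{parity servers}. A set $R\subseteq[n]$ is a \textbf{recovery set} for $i$ if $e_i\in\langle G^j\mid j\in R\rangle$. Recovery sets need not be minimal.

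\begin{definition}
A \textbf{feasible allocation} for $\lambda\in\R_{\ge0}^k$ consists of numbers $\lambda_{i,R}\ge0$, one for each object $i$ and each recovery set $R$ for $i$, such that
$$\sum_R\lambda_{i,R}=\lambda_i \ \text{ for } i\in[k],\qquad\quad \sum_{i=1}^k\sum_{R\ni j}\lambda_{i,R}\le1 \ \text{ for } j\in[n].$$
The double sum is the \textbf{load} of server $j$. The \textbf{service rate region} $\Lambda(G)$ consists of the vectors that have a feasible allocation. For an integer $s\ge1$, we let $\Lambda_1(G,s)$ consist of those that have one with all values in $\frac1s\Z$.
\end{definition}

Thus $\lambda\in\Lambda_1(G,s)$ means that $s\lambda_i$ requests for each object $i$ can be served while contacting every server at most $s$ times. The set $\Lambda(G)$ is a convex down-monotone polytope, and its rational points form the union of the sets $\Lambda_1(G,s)$; see~\cite[Sections 2 and 3]{polytope}. We denote by $\delta(G)$ the largest $x$ with $xe_i\in\Lambda(G)$ for all $i$.

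\subsection{Hot Families and Main Results}

\begin{notation}
We fix real numbers $0\le b<1$ and $t>2-b$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $b$ and $t$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. In particular, these constants do not depend on $q$.
\end{notation}

\begin{definition}
A \textbf{hot family} is a family $\mF$ of subsets of $[k]$ that is closed under taking subsets and has a nonempty member. Its members are the \textbf{hot sets}, and its \textbf{demand polytope} is
$$\mP(\mF)=\conv\{\,b\one+(t-b)\one_I\mid I\in\mF\,\}.$$
We let $r_q(\mF)$ be the least redundancy of a systematic matrix $G$ over $\F_q$ with $\mP(\mF)\subseteq\Lambda(G)$.
\end{definition}

Two classes of hot families are of particular interest. We call $\mF$ \textbf{ranked} if $(I\setminus\{i\})\cup\{j\}\in\mF$ whenever $I\in\mF$, $i\in I$, $j\notin I$, and $j<i$. In words, the objects are listed by decreasing popularity, and a hot object can always be replaced by a more popular one. Such families are also known as shifted complexes. We call $\mF$ a \textbf{matroid} if it is the family of independent sets of a matroid. This covers, for instance, nested groups of objects with a limit on the number of hot objects in each group. The \textbf{uniform family} $\mU_{k,T}=\{I\subseteq[k] : |I|\le T\}$ belongs to both classes.

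\begin{definition}\label{def:gamma}
Let $\mF$ be a hot family. For $\ell\ge0$, let $\nu_\ell$ be the largest number of pairwise disjoint hot sets of size $2^\ell$, and let $L$ be the largest $\ell$ with $\nu_\ell\ge1$. We define
$$\Gamma(\mF)=\sum_{\ell=0}^L2^\ell\log(1+\nu_\ell).$$
\end{definition}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
The following hold for every prime power $q$.
\begin{enumerate}
\item Every hot family $\mF$ satisfies
$$\max\left\{\log|\mF|,\ \frac{\Gamma(\mF)}{\log(2+\Gamma(\mF))}\right\}\ \lesssim\ r_q(\mF)\ \lesssim\ \Gamma(\mF).$$
\item If $\mF$ is ranked or a matroid, then $r_q(\mF)\asymp\Gamma(\mF)$.
\item There are hot families $\mF$ with $\Gamma=\Gamma(\mF)$ arbitrarily large and $r_q(\mF)\lesssim\Gamma\log\log\Gamma/\log\Gamma$.
\end{enumerate}
\end{theorem}

For the uniform family we obtain a closed formula. When the background rate exceeds $1/2$, we can also drop the assumption that $G$ is systematic.

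\begin{corollary}\label{cor:uniform}
For all $1\le T\le k$ and all $q$ we have $r_q(\mU_{k,T})\asymp T\log(ek/T)$. If $b>1/2$, then $n-k\gtrsim T\log(ek/T)$ for every $G\in\F_q^{k\times n}$, systematic or not, with $\mP(\mU_{k,T})\subseteq\Lambda(G)$.
\end{corollary}

\begin{example}
Take $b=0$ and $T=1$. The condition $\mP(\mU_{k,1})\subseteq\Lambda(G)$ reads $\delta(G)\ge t$. Hence, for each fixed $t>2$, the least redundancy of a systematic matrix with $\delta(G)\ge t$ is $\Theta(\log k)$, however large the field is.

Now take $b=0.9$, $t=100$, and $T=\varepsilon k$. Replication needs $100k$ servers. By Corollary~\ref{cor:uniform}, the optimal number of servers is $(1+\Theta(\varepsilon\log(e/\varepsilon)))\,k$.
\end{example}

\begin{remark}
Neither restriction on the rates can be relaxed. If $b\le t\le2-b$, then a single parity server storing $x_1+\dots+x_k$ covers $\mP(\mU_{k,1})$ for every $k$. If $b=1$ and $t>1$, then Lemma~\ref{lem:exchange} below shows that each $e_i$ must lie in the span of the parity columns. A systematic matrix covering $\mP(\mU_{k,1})$ then has redundancy at least $k$.
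\end{remark}

\section{Codes from Expanders}
\label{sec:2}

In this section we prove the upper bound in Theorem~\ref{thm:main}. It follows from the next result about integer allocations, which we will use again in Section~\ref{sec:5}.

\begin{theorem}\label{thm:construction}
There is an absolute constant $C$ with the following property. For all integers $1\le T\le k$ and $s,u\ge1$, there is a systematic matrix $G$ with entries in $\{0,1\}$ and redundancy at most
$$C\,u^2\,T\,(k/T)^{1/(s+1)}\log(ek/T)$$
such that, over every field, $u\one_I\in\Lambda_1(G,s)$ for all $I\in\mU_{k,T}$.
\end{theorem}

\begin{notation}\label{not:sets}
Given subsets $S_1,\dots,S_k$ of a finite set $\Omega$, write $N(J)=\bigcup_{j\in J}S_j$ for $J\subseteq[k]$. The \textbf{associated matrix} is the systematic matrix with one parity server for each $p\in N([k])$, which stores the sum of the objects $x_i$ with $p\in S_i$. Its redundancy is at most $|\Omega|$.
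\end{notation}

We need two lemmas. The first is the usual probabilistic construction of an expander.

\begin{lemma}\label{lem:expander}
Let $k,d,U$ be positive integers, let $\alpha\ge1$, and put $Q=\lceil(ed/\alpha)\,U\,(4ek/U)^{1/\alpha}\rceil$. There are $d$-subsets $S_1,\dots,S_k$ of a set of size $dQ$ such that $|N(J)|\ge(d-\alpha)|J|$ whenever $|J|\le U$.
\end{lemma}

\begin{proof}
Take $d$ disjoint blocks of size $Q$, and let each $S_i$ choose one element from each block, uniformly and independently. Fix $J$ of size $j$ with $1\le j\le U$, and reveal its $dj$ choices one at a time. Given the earlier choices, each repeats one of them with probability at most $j/Q$. By~\eqref{eq:chernoff}, the probability of at least $\alpha j$ repetitions is at most
$$\left(\frac{edj}{\alpha Q}\right)^{\alpha j}\le\left(\Bigl(\frac jU\Bigr)^{\alpha}\frac{U}{4ek}\right)^j\le\left(\frac{j}{4ek}\right)^j.$$
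There are at most $(ek/j)^j$ sets of size $j$, and $\sum_{j\ge1}4^{-j}<1$.
\end{proof}

The second lemma serves a set of objects without contacting their systematic nodes. Every parity server of an object may involve other objects of the set, so the recovery sets are built recursively.

\begin{lemma}\label{lem:routing}
Let $S_1,\dots,S_k$ be sets of even size $d$, and let $B\subseteq[k]$ satisfy $|N(J)|\ge\frac78d|J|$ for all $J\subseteq B$. The associated matrix can serve $d/2$ requests for each object of $B$ in such a way that:
\begin{enumerate}
\item each parity server is contacted at most once;
\item the systematic node of $j\in B$ is never contacted;
\item the systematic node of $j\notin B$ is contacted at most $|S_j\cap N(B)|$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J\subseteq B$ be nonempty. At least $2|N(J)|-d|J|\ge\frac34d|J|$ elements lie in exactly one of the sets $S_j$ with $j\in J$. Hence one of these sets contains at least $3d/4$ such elements. Applying this repeatedly, we can write $B=\{j_1,\dots,j_m\}$ so that each of the pairwise disjoint sets
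$$O_h=S_{j_h}\setminus N(\{j_{h+1},\dots,j_m\})$$
has size at least $3d/4$.

Start with $d/2$ \emph{external} requests for each object of $B$. For $h=m,m-1,\dots,1$, assign distinct elements of $O_h$ to all the requests for $j_h$. A request that is assigned $p$ creates one \emph{internal} request for each $j_g\ne j_h$ in $B$ with $p\in S_{j_g}$. In this situation $g<h$ and $p\in S_{j_g}\setminus O_g$. No element is assigned twice, so $j_g$ receives at most $d/4$ internal requests, all of them before its turn. It thus has at most $3d/4\le|O_g|$ requests in total, and the procedure can be completed.

The requests form a forest whose roots are the external requests. Attach to each request the following servers: the parity servers $p$ assigned to it or to its descendants, and the systematic nodes of the objects $j\notin B$ for which $S_j$ contains one of these $p$. For a request for $j_h$ that is assigned $p$, we have
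$$x_{j_h}=\sum_{j:\,p\in S_j}x_j\ -\sum_{j\notin B:\,p\in S_j}x_j\ -\sum_{g<h:\,p\in S_{j_g}}x_{j_g}.$$
By induction on $h$, the attached servers form a recovery set for $j_h$. We serve the external requests with these sets. Different trees use disjoint sets of parity servers, all in $N(B)$, which gives the three properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Put $z=\log(ek/T)\ge1$, and suppose first that $s\le\lceil z\rceil$. Apply Lemma~\ref{lem:expander} with
$$M=1+\lceil z/s\rceil,\qquad \alpha=(s+1)(1-1/M),\qquad d=16us,\qquad U=MT+1,$$
and let $G$ be the associated matrix. Note that $1\le(s+1)/2\le\alpha\le d/8$.

Let $|I|\le T$. Start with $B=I$, and add objects one at a time for as long as some $j\notin B$ has $|S_j\cap N(B)|\ge s+1$. Throughout the process,
$$|N(B)|\le d|B|-(s+1)(|B|-T).$$
If $|B|$ reached $U$, we would get $(s+1)(U-T)\le\alpha U$, that is, $U\le MT$. The process therefore ends with $|B|<U$. Lemma~\ref{lem:routing} applies to the final set $B$. It serves $d/2\ge us$ requests for each object of $I$ and contacts every server at most $s$ times. Discarding the surplus requests gives $u\one_I\in\Lambda_1(G,s)$.

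To bound the redundancy, observe that $d^2/\alpha=O(u^2s)$, that $sU=O(zT)$, and that
$$\frac1\alpha=\frac1{s+1}+\frac1{(s+1)(M-1)}\le\frac1{s+1}+\frac1z.$$
Since $(k/T)^{1/z}\le e$, we obtain $(4ek/U)^{1/\alpha}\le4e^2(k/T)^{1/(s+1)}$. Hence $dQ=O(u^2zT(k/T)^{1/(s+1)})$.

If $s>s_0=\lceil z\rceil$, use the matrix constructed for $s_0$ and $2u$, whose redundancy is $O(u^2zT)$. Repeating its allocation $\lfloor s/s_0\rfloor$ times serves $2us_0\lfloor s/s_0\rfloor\ge us$ requests for each object of $I$, and contacts every server at most $s$ times.
\end{proof}

We now pass to arbitrary hot families by splitting the objects into groups.

\begin{corollary}\label{cor:upper}
There is an absolute constant $C'$ such that $r_q(\mF)\le C'\bigl(\frac{t}{1-b}\bigr)^2\,\Gamma(\mF)$ for every hot family $\mF$ and every $q$.
\end{corollary}

\begin{proof}
For $0\le\ell\le L$, let $Y_\ell$ be the union of $\nu_\ell$ disjoint hot sets of size $2^\ell$. Put $K_\ell=Y_\ell\setminus(Y_{\ell+1}\cup\dots\cup Y_L)$. The sets $K_\ell$ are disjoint, and their union $Y_0$ contains every hot set. By the maximality of $\nu_{\ell+1}$, a hot set has fewer than $2^{\ell+1}$ elements in $K_\ell$.

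Let $u=\lceil(t-b)/(1-b)\rceil\le2t/(1-b)$. Encode each nonempty $K_\ell$ separately by Theorem~\ref{thm:construction}, with
$$k_\ell=|K_\ell|,\qquad T_\ell=\min\{2^{\ell+1},k_\ell\},\qquad s_\ell=\lceil\log(ek_\ell/T_\ell)\rceil.$$
Store each remaining object once. Since $k_\ell/T_\ell\le\nu_\ell$, the group $K_\ell$ needs $O(u^22^\ell\log(1+\nu_\ell))$ parity servers. The resulting systematic matrix $G$ has redundancy $O(u^2\Gamma(\mF))$, and $\Lambda(G)$ contains $\one$ and $u\one_I$ for every $I\in\mF$. By convexity it contains $b\one+(1-b)u\one_I$, which dominates $b\one+(t-b)\one_I$.
\end{proof}

\section{Outer Bounds}
\label{sec:3}

This section limits the hot families that a matrix of given redundancy can support. We do not require $G$ to be systematic, but only that the objects that can be hot have systematic nodes.

\begin{notation}\label{not:outer}
Let $G\in\F_q^{k\times n}$ have redundancy $r$, and let $K\subseteq[k]$ be the set of objects that have a systematic node. After permuting and rescaling the columns, we assume $G^j=e_j$ for $j\in K$. Let
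$$V=\{(y_j)_{j\in K}\mid y\in\F_q^n,\ Gy^\top=0\}\le\F_q^K,$$
so that $\dim V\le r$. We say that $a\in\F_q^K$ \textbf{meets} a set $S\subseteq K$ if $\supp(a)\cap S\ne\emptyset$. Put
$$\rho=\frac{1-b}{t-1}\in(0,1),\qquad\kappa=\frac{1-\rho}2.$$
For a hot family $\mF$ and $0\le\ell\le L$, let $M_\ell$ be the largest number of hot sets of size $2^\ell$ whose pairwise intersections have size at most $\kappa2^\ell$.
\end{notation}

The goal of the section is the following result.

\begin{theorem}\label{thm:outer}
Let $\mF$ be a hot family whose members are contained in $K$, and suppose $\mP(\mF)\subseteq\Lambda(G)$. Then
\begin{equation}\label{eq:three}
\sum_{\ell=0}^L2^\ell\le2r,\qquad\quad\sum_{\ell=0}^L\frac{2^\ell\log\nu_\ell}{\ell+1}\lesssim r,\qquad\quad\sum_{\ell=0}^L\log M_\ell\lesssim r.
\end{equation}
\end{theorem}

\subsection{From Allocations to Dual Codewords}

We first show that requests can always be sent to their systematic nodes before any other recovery set is used. This principle appears for MDS codes in~\cite{aktas,lyMDS} and for Hamming codes in~\cite{hamming}.

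\begin{lemma}\label{lem:exchange}
Every $\lambda\in\Lambda(G)$ has a feasible allocation with $\lambda_{j,\{j\}}=\min\{\lambda_j,1\}$ for all $j\in K$. If $\lambda\in\Lambda_1(G,s)$, this allocation can be chosen with values in $\frac1s\Z$.
\end{lemma}

\begin{proof}
Among the feasible allocations for $\lambda$, choose one that maximizes $\sum_{j\in K}\lambda_{j,\{j\}}$. Suppose that $\lambda_{j,\{j\}}<\min\{\lambda_j,1\}$ for some $j\in K$. Then $\lambda_{j,R}>0$ for some $R\ne\{j\}$. If such a set $R$ contained $j$, or if server $j$ had load less than 1, we could move a small amount $\varepsilon>0$ from $\lambda_{j,R}$ to $\lambda_{j,\{j\}}$, contradicting maximality.

Hence $j\notin R$, and there are $i\ne j$ and $R'\ni j$ with $\lambda_{i,R'}>0$. The set $R''=(R'\setminus\{j\})\cup R$ is a recovery set for $i$. Move $\varepsilon$ from $\lambda_{j,R}$ to $\lambda_{j,\{j\}}$, and move $\varepsilon$ from $\lambda_{i,R'}$ to $\lambda_{i,R''}$. No load increases. Since $R'\ne\{i\}$, the sum that we maximized does increase, a contradiction.

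For the last claim, maximize among the allocations with values in $\frac1s\Z$ and take $\varepsilon=1/s$.
\end{proof}

\begin{lemma}\label{lem:checks}
Let $I\subseteq K$ satisfy $b\one+(t-b)\one_I\in\Lambda(G)$. There are probability distributions $D_{I,i}$ on $V$, one for each $i\in I$, such that $a\sim D_{I,i}$ always satisfies $\supp(a)\cap I=\{i\}$, and
\begin{equation}\label{eq:load}
\sum_{i\in I}\ \Pr_{a\sim D_{I,i}}[a_j\ne0]\ \le\ \begin{cases}1&\text{if } j\in I,\\ \rho&\text{if } j\in K\setminus I.\end{cases}
\end{equation}
In particular, $|I|\le r$.
\end{lemma}

\begin{proof}
Take the allocation given by Lemma~\ref{lem:exchange}. The servers in $I$ are filled by singleton recovery sets. The remaining rate $t-1$ of each $i\in I$ is therefore served by recovery sets $R$ disjoint from $I$. Writing $G^i$ as a combination of the columns in $R$ gives a vector $a(i,R)\in V$ with $i$-th entry 1 and support in $R\cup\{i\}$. Let $D_{I,i}$ choose $R$ with probability $\lambda_{i,R}/(t-1)$ and return $a(i,R)$.

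The first case of~\eqref{eq:load} is clear. The second holds because a server $j\in K\setminus I$ already carries load $b$ from the singleton $\{j\}$. Finally, one vector drawn from each $D_{I,i}$ gives $|I|$ linearly independent elements of $V$.
\end{proof}

\subsection{Combining the Scales}

We will distinguish hot sets from one another by the vectors that meet them. The next lemma bounds the number of sets that can be distinguished in this way, independently of $q$.

\begin{lemma}\label{lem:poly}
For each $0<\theta<1$ there is a constant $A(\theta)$ with the following property. Let $W\le\F_q^K$, and let $\mY$ be a nonempty family of subsets of $K$. Suppose that for each $S\in\mY$ there is a random vector of $W$ that always meets $S$, and that meets each other member of $\mY$ with probability at most $\theta$. Then $\log|\mY|\le A(\theta)\dim W$.
\end{lemma}

\begin{proof}
Let $w=\dim W\ge1$. We may assume $|\mY|\ge2$. Put $m=\lceil\log|\mY|/\log(1/\theta)\rceil$, so that $(|\mY|-1)\theta^m<1$. By the union bound, for each $S\in\mY$ there are $m$ vectors of $W$ that all meet $S$, while no other member of $\mY$ is met by all of them. Identify a vector $a$ with the linear form $\sum_{j\in K}a_jX_j$, and let $f_S$ be the product of these $m$ forms in the polynomial ring $\F_q[X_j\mid j\in K]$.

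For $S'\in\mY$, set the variables outside $S'$ to zero. This sends $f_{S'}$ to a nonzero polynomial and every other $f_S$ to zero. Hence the $f_S$ are linearly independent. They lie in the span of the monomials of degree $m$ in a basis of $W$. Therefore
$$|\mY|\le\binom{w+m}{m}\le\theta^{-m/2}\bigl(1-\sqrt\theta\bigr)^{-w},$$
where the second inequality follows from the binomial theorem. Since $\theta^{-m}\le|\mY|/\theta$, we can take $A(\theta)=-\log\theta-2\log(1-\sqrt\theta)$.
\end{proof}

Lemma~\ref{lem:poly} treats one size of hot sets at a time. To add up the contributions of all sizes, we use that the vectors serving large hot sets are sparse on average, and so carry little information about small hot sets. We write $\varphi(x)=x\log(e/x)$; its properties are listed in the appendix.

\begin{proposition}\label{prop:scales}
For each $0<\theta<1$ there is a constant $A'(\theta)$ with the following property. For $0\le\ell\le L$, let $1\le m_\ell\le2^\ell$, let $\mY_\ell$ be a nonempty family of $m_\ell$-subsets of $K$, and let $D^\ell_S$ be a distribution on $V$ for each $S\in\mY_\ell$. Suppose the following.
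\begin{enumerate}
\item[(a)] A vector $a\sim D^\ell_S$ always meets $S$, and meets each other member of $\mY_\ell$ with probability at most $\theta$.
\item[(b)] If $S\in\mY_\ell$ is uniform and $a\sim D^\ell_S$, then $\Pr[a_j\ne0]\le2^{-\ell}$ for all $j\in K$.
\end{enumerate}
Then
$$\sum_{\ell=0}^L\frac{\log|\mY_\ell|}{\varphi(m_\ell2^{-\ell})}\le A'(\theta)\dim V.$$
\end{proposition}

\begin{proof}
For $a\in V$, let $\pi_\ell(a)$ be the fraction of the members of $\mY_\ell$ that $a$ meets. For $0\le h\le L$, define
$$\cost_h(a)=\sum_{\ell=0}^h\frac{\varphi(\pi_\ell(a))}{\varphi(m_\ell2^{-\ell})}.$$
Let $D^h$ be the average of the distributions $D^h_S$ over $S\in\mY_h$. If $a\sim D^h$ and $\ell\le h$, then (b) gives $\E\,\pi_\ell(a)\le m_\ell2^{-h}\le1$. By Jensen's inequality and~\eqref{eq:phi},
\begin{equation}\label{eq:meancost}
\E_{a\sim D^h}\,\cost_h(a)\le\sum_{\ell=0}^h\frac{\varphi(m_\ell2^{-h})}{\varphi(m_\ell2^{-\ell})}\le\sum_{u\ge0}(1+u)2^{-u}=4.
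\end{equation}

\smallskip
\noindent\emph{Step 1: choosing independent vectors of small cost.}
Put $\eta=1-\sqrt\theta$. Say that a subspace $W\le V$ \emph{resolves} $S\in\mY_h$ if $a\sim D^h_S$ lies in $W$ with probability at least $\sqrt\theta$. If $W$ resolves fewer than half of the members of $\mY_h$, then $a\sim D^h$ lies outside $W$ with probability more than $\eta/2$. By~\eqref{eq:meancost}, some $a\in V\setminus W$ then has $\cost_h(a)\le8/\eta$.

We build a linearly independent set $B\subseteq V$ in stages $h=L,L-1,\dots,0$, starting from $B=\emptyset$. At stage $h$, we add vectors as above until $\langle B\rangle$ resolves at least half of $\mY_h$. Let $B_h$ be the set at the end of this stage, and put $\Phi_\ell=\sum_{a\in B_\ell}\varphi(\pi_\ell(a))$. A vector added at stage $h$ belongs to $B_\ell$ exactly when $\ell\le h$. Summing the costs of all the added vectors therefore gives
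\begin{equation}\label{eq:totalcost}
\sum_{\ell=0}^L\frac{\Phi_\ell}{\varphi(m_\ell2^{-\ell})}\le\frac8\eta\dim V.
\end{equation}

\smallskip
\noindent\emph{Step 2: bounding $\log|\mY_\ell|$ in terms of $\Phi_\ell$.}
Fix $\ell$, and let $\mY'$ consist of the members of $\mY_\ell$ that $\langle B_\ell\rangle$ resolves. For $S\in\mY'$, let $\sigma(S)$ be the set of vectors of $B_\ell$ that meet $S$. This set is nonempty, because some vector of $\langle B_\ell\rangle$ meets $S$.

Let $S\in\mY'$ be uniform, and put $p_a=\Pr[a\in\sigma(S)]$ for $a\in B_\ell$. As $|\mY'|\ge|\mY_\ell|/2$, we have $p_a/2\le\pi_\ell(a)$, and so $\varphi(p_a)\le2\varphi(p_a/2)\le2\varphi(\pi_\ell(a))$. Both $p_a$ and the entropy of the indicator of $a\in\sigma(S)$ are at most $\varphi(p_a)$. Writing $H$ for entropy, we obtain
\begin{equation}\label{eq:pattern}
H(\sigma(S))\le2\Phi_\ell,\qquad 1\le\E\,|\sigma(S)|\le2\Phi_\ell.
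\end{equation}

Now fix a value $\sigma$ of $\sigma(S)$, and let $\mY_\sigma$ consist of the members of $\mY'$ with this value. The vectors in $B_\ell\setminus\sigma$ vanish on all members of $\mY_\sigma$. Hence the projection $\langle B_\ell\rangle\to\langle\sigma\rangle$ that sends these vectors to zero changes no coordinate in any member of $\mY_\sigma$. For $S\in\mY_\sigma$, condition $D^\ell_S$ on $\langle B_\ell\rangle$ and apply this projection. The resulting random vector always meets $S$, and meets each other member of $\mY_\sigma$ with probability at most $\theta/\sqrt\theta=\sqrt\theta$. Lemma~\ref{lem:poly} gives $\log|\mY_\sigma|\le A|\sigma|$, where $A=A(\sqrt\theta)$. By the chain rule and~\eqref{eq:pattern},
$$\log|\mY_\ell|\le\log2+H(S)\le1+H(\sigma(S))+A\,\E\,|\sigma(S)|\le(4+2A)\,\Phi_\ell.$$
Combining this with~\eqref{eq:totalcost} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
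Lemma~\ref{lem:checks} gives $2^L\le r$, which implies the first inequality.

For the second, choose $\nu_\ell$ disjoint hot sets of size $2^\ell$, and let $\mY_\ell$ consist of the $2^\ell\nu_\ell$ singletons contained in them. If $i$ lies in the chosen set $I$, let $D^\ell_{\{i\}}=D_{I,i}$. By Lemma~\ref{lem:checks}, conditions (a) and (b) of Proposition~\ref{prop:scales} hold with $m_\ell=1$ and $\theta=\rho$. The inequality follows because $\varphi(2^{-\ell})\le(\ell+1)2^{-\ell}$.

For the third, let $\mY_\ell$ be a family attaining $M_\ell$, so that $m_\ell=2^\ell$. For $I\in\mY_\ell$, let $D^\ell_I$ be the average of the $D_{I,i}$ over $i\in I$. Condition (b) follows from~\eqref{eq:load}. Also by~\eqref{eq:load}, a vector $a\sim D_I^\ell$ meets another member $I'$ of $\mY_\ell$ with probability at most
$$2^{-\ell}\bigl(|I'\cap I|+\rho\,|I'\setminus I|\bigr)\le\kappa+\rho<1.$$
We can thus apply Proposition~\ref{prop:scales} with $\theta=\kappa+\rho$, noting that $\varphi(1)=1$.
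\end{proof}

We deduce the two lower bounds that hold for every hot family.

\begin{corollary}\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:outer}, we have $\Gamma(\mF)\lesssim r\log(2+\Gamma(\mF))$ and $\log|\mF|\lesssim r$.
\end{corollary}

\begin{proof}
Since $\log(1+\nu_\ell)\le1+\log\nu_\ell$, the first two inequalities in~\eqref{eq:three} give $\Gamma(\mF)\lesssim(L+1)r$. The first claim follows from $2^L\log2\le\Gamma(\mF)$.

For the second, let $\mY_\ell$ attain $M_\ell$ and put $u=\lceil1/\kappa\rceil$. By maximality, every hot set of size at least $2^\ell$ shares more than $\kappa2^\ell$ elements with some member of $\mY_\ell$. A hot set of size less than $2^{\ell+1}$ can therefore be reduced to size less than $2^\ell$ by removing at most $u$ subsets of members of $\mY_\ell$. Doing this for $\ell=L,\dots,0$ writes every hot set as a union of such subsets, with $u$ possibly empty subsets for each $\ell$. Hence
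$$\log|\mF|\le u\sum_{\ell=0}^L\bigl(\log M_\ell+2^\ell\log2\bigr)\lesssim r,$$
by the first and third inequalities in~\eqref{eq:three}.
\end{proof}

\section{Sharpness of the Bounds}
\label{sec:4}

Corollaries~\ref{cor:upper} and~\ref{cor:lower} prove the first part of Theorem~\ref{thm:main}. In this section we prove the other two parts, together with Corollary~\ref{cor:uniform}.

\subsection{Ranked Families and Matroids}

For these families, many disjoint hot sets force the existence of many hot sets with small intersections. We use the following Gilbert--Varshamov argument.

\begin{lemma}\label{lem:GV}
Let $T=2^\ell$ and let $\nu\ge1$ be an integer. If some set of $\nu T$ objects contains at least $\nu^T$ hot sets of size $T$, then $\log M_\ell\ge\kappa T\log\nu-2T$.
\end{lemma}

\begin{proof}
Among the $T$-subsets of these $\nu T$ objects, the number sharing more than $\kappa T$ elements with a given one is at most
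$$2^T\sum_{u\le(1-\kappa)T}\binom{\nu T}{u}\le2^T\nu^{(1-\kappa)T}\sum_{u\ge0}\frac{T^u}{u!}=(2e)^T\nu^{(1-\kappa)T}.$$
Choosing hot sets greedily gives $M_\ell\ge\nu^{\kappa T}/(2e)^T$.
\end{proof}

The next result, combined with Corollary~\ref{cor:upper}, proves the second part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tight}
Under the assumptions of Theorem~\ref{thm:outer}, if $\mF$ is ranked or a matroid, then $\Gamma(\mF)\lesssim r$.
\end{theorem}

\begin{proof}
Suppose that $\mF$ is a matroid. Fix $\ell$, and take $\nu=\nu_\ell$ disjoint independent sets $I_1,\dots,I_\nu$ of size $T=2^\ell$. If $J$ is independent and $|J|<T$, then the augmentation axiom shows that each $I_h\setminus J$ has at least $T-|J|$ elements $i$ for which $J\cup\{i\}$ is independent. Hence $I_1\cup\dots\cup I_\nu$ contains at least $\nu^T\,T!$ ordered independent $T$-tuples, and thus at least $\nu^T$ hot sets of size $T$. Lemma~\ref{lem:GV} gives
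$$2^\ell\log\nu_\ell\lesssim\log M_\ell+2^\ell.$$

Suppose now that $\mF$ is ranked. We have $\nu_0=M_0$. For $\ell\ge1$, put $T=2^{\ell-1}$ and $\nu=\nu_\ell$. Among $\nu$ disjoint hot sets of size $2T$, one has at most $T$ elements in $[\nu T]$. So some hot set consists of $T$ elements larger than $\nu T$. Replacing them one at a time shows that all $\binom{\nu T}{T}\ge\nu^T$ subsets of $[\nu T]$ of size $T$ are hot. Lemma~\ref{lem:GV} gives
$$2^\ell\log\nu_\ell\lesssim\log M_{\ell-1}+2^\ell.$$

In both cases $\Gamma(\mF)\lesssim\sum_{\ell=0}^L(\log M_\ell+2^\ell)$, and we conclude by~\eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
For $\mU_{k,T}$ we have $T/2<2^L\le T$, and $\nu_\ell=\lfloor k/2^\ell\rfloor$ for $\ell\le L$. The $\ell$-th term of $\Gamma$ is at most $k\varphi(2^\ell/k)$, while $1+\nu_L\ge\max\{2,k/T\}$. Using~\eqref{eq:phi} for the upper bound, we get
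\begin{equation}\label{eq:gammaU}
\tfrac15\,T\log(ek/T)\le\Gamma(\mU_{k,T})\le4\,T\log(ek/T).
\end{equation}
The first claim now follows from the second part of Theorem~\ref{thm:main}.

Let $b>1/2$, and let $G$ be any matrix with $\mP(\mU_{k,T})\subseteq\Lambda(G)$. Since $T\log(ek/T)\le k$, we may assume $r\le(b-\frac12)k$. All recovery sets for an object outside $K$ have size at least 2. Adding up the loads in a feasible allocation for $b\one$ therefore gives
$$b|K|+2b(k-|K|)\le n\le(b+\tfrac12)k.$$
Thus $|K|\ge\beta k$, where $\beta=1-1/(2b)>0$. Put $T'=\lceil\beta T\rceil\le\min\{T,|K|\}$. Apply Theorem~\ref{thm:tight} and~\eqref{eq:gammaU} to the matroid formed by the subsets of $K$ of size at most $T'$. As $\varphi$ is increasing, we obtain
$$r\gtrsim T'\log(e|K|/T')\ge\beta T\log\bigl(e|K|/(\beta T)\bigr)\ge\beta T\log(ek/T),$$
as desired.
\end{proof}

For the uniform family, the redundancy has the same order as the number of bits needed to name a hot set. The following example shows that this fails in general.

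\begin{example}
Let $k$ be large, and let the hot sets of size $T\ge1$ be the $T$-subsets of $\{1,\dots,\lfloor k^{1/T}\rfloor\}$. This family $\mF$ is ranked, and $|\mF|\le\sum_{T\ge0}k/T!=ek$. The sum defining $\Gamma(\mF)$ has $O(\log\log k)$ terms, each $O(\log k)$. The terms with $2^\ell\le\sqrt{\log k}$ are at least $\frac12\log k$. Hence $r_q(\mF)\asymp\log k\,\log\log k$, although the hot sets of any single size can be served with redundancy $O(\log k)$.
\end{example}

\subsection{Families with Smaller Redundancy}
\label{subs:gap}

We now show that $\Gamma(\mF)$ can exceed the redundancy by almost a logarithmic factor. The construction is a hypergraph version of the graphs of Fischer et al.~\cite{fischer}, which have many induced matchings of linear size.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Put $w=\lceil(t-b)/(1-b)\rceil$, let $d$ be a large even integer, and let $m=wd$. By~\eqref{eq:hoeffding} and the union bound, there is a set $\mathcal V\subseteq\{\pm1\}^d$ of size $\lfloor\exp(d/(16w^2))\rfloor$ with $|v\cdot v'|\le d/(2w)$ for all distinct $v,v'\in\mathcal V$. Write $\Z_m=\Z/m\Z$ and $Z=\{0,\dots,d/2-1\}\subseteq\Z_m$.

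The objects are the pairs $(v,x)\in\mathcal V\times\Z_m^d$ with $x\cdot v\in Z$. Let $I_v$ be the set of objects with first entry $v$. It has size $T=m^d/(2w)$. Let $\mF$ consist of all subsets of the sets $I_v$. Following Notation~\ref{not:sets}, let $G$ be the matrix associated with the sets
$$S_{(v,x)}=\{(x+hv,\,h)\mid0\le h<w\}\subseteq\Z_m^d\times\{0,\dots,w-1\}.$$
Its redundancy is at most $wm^d=2w^2T$.

Fix $v$. The sets $S_i$ with $i\in I_v$ are pairwise disjoint, and every $(y,h)\in N(I_v)$ satisfies $y\cdot v-hd\in Z$. We claim that $|S_{(v',x')}\cap N(I_v)|\le1$ whenever $v'\ne v$. Otherwise, there are $h<h'$ such that $(h'-h)(v'\cdot v-d)$ is congruent modulo $m$ to an integer of absolute value less than $d/2$. Since $|(h'-h)\,v'\cdot v|<d/2$, the number $(h'-h)d$ is then congruent to an integer of absolute value less than $d$. This contradicts $d\le(h'-h)d\le m-d$.

For $i\in I_v$ and $p\in S_i$, recover $i$ from the parity server $p$ and the systematic nodes of the other objects $j$ with $p\in S_j$. By the claim, these $wT$ recovery sets are pairwise disjoint, so $w\one_{I_v}\in\Lambda(G)$. As in the proof of Corollary~\ref{cor:upper}, it follows that $\mP(\mF)\subseteq\Lambda(G)$. Thus $r_q(\mF)\lesssim T$.

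On the other hand, $2^L>T/2$ and $\nu_L\ge|\mathcal V|$, so $\Gamma=\Gamma(\mF)\gtrsim Td$. Since $\mF\subseteq\mU_{k,T}$ with $k=T|\mathcal V|$, inequality~\eqref{eq:gammaU} gives $\Gamma\lesssim Td$. Hence $\log\Gamma\asymp d\log d$, and $r_q(\mF)\lesssim\Gamma/d\asymp\Gamma\log\log\Gamma/\log\Gamma$.
\end{proof}

\section{The Integer Allocation Model}
\label{sec:5}

In this last section, we bound the number $s$ of uses of the system and study its effect on the redundancy. We work with the uniform family and no background requests.

\begin{theorem}\label{thm:integer}
Let $1\le T\le k$, $s\ge1$, and $t\ge3$ be integers, and put $z=\log(ek/T)$. Let $r$ be the least redundancy of a systematic matrix $G$ over $\F_q$ such that $t\one_I\in\Lambda_1(G,s)$ for all $I\in\mU_{k,T}$. Then
$$c\,\min\{s,z\}\;T\,(k/T)^{1/(s+1)}\ \le\ r\ \le\ C\,t^2z\;T\,(k/T)^{1/(s+1)},$$
where $c,C>0$ are absolute constants.
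\end{theorem}

The lower bound rests on the next inequality. For $s=T=1$ it is the bound of~\cite{rao,wootters}, and for $s=1$ it gives the estimate $\Omega(\sqrt{kT})$ of Li and Wootters~\cite{li} when $k/T$ is large. The proof extends their argument to every $s$.

\begin{proposition}\label{prop:integer}
Let $G$ be systematic with redundancy $r$, let $t\ge3$ be an integer, and put $m=(s+1)T$. The number of $T$-subsets $I\subseteq[k]$ with $t\one_I\in\Lambda_1(G,s)$ is at most $\binom{r+m-1}{m}$.
\end{proposition}

\begin{proof}
Fix such a set $I$, and take the integer allocation given by Lemma~\ref{lem:exchange}. Each $i\in I$ has $(t-1)s\ge s+1$ requests whose recovery sets are disjoint from $I$. Choose $s+1$ of them for each $i$. As in the proof of Lemma~\ref{lem:checks}, they yield $m$ vectors $a(i,R)\in V$, listed with multiplicity. Let $f_I$ be the product of the corresponding linear forms.

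The monomial $\prod_{i\in I}X_i^{s+1}$ has coefficient 1 in $f_I$. For $j\in[k]\setminus I$, server $j$ is contacted at most $s$ times, so $f_I$ has degree at most $s$ in $X_j$. Hence $\prod_{i\in I'}X_i^{s+1}$ does not occur in $f_I$ for any other $T$-subset $I'$. The polynomials $f_I$ are therefore linearly independent. They lie in the span of the monomials of degree $m$ in a basis of $V$, which has dimension at most $\binom{r+m-1}{m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
The upper bound is Theorem~\ref{thm:construction} with $u=t$. For the lower bound, put $y=(k/T)^{1/(s+1)}$ and $m=(s+1)T$. By Proposition~\ref{prop:integer},
$$y^m=(k/T)^T\le\binom kT\le\binom{r+m}{m}\le\left(\frac{e(r+m)}{m}\right)^m,$$
so $r\ge m(y/e-1)$. If $y\ge2e$, this gives $r\ge sTy/(2e)$. If $y<2e$, we use that $3\one_I\in\Lambda(G)$ for all $I\in\mU_{k,T}$. Corollary~\ref{cor:uniform}, with background rate 0 and peak rate 3, gives $r\ge c_0zT\ge c_0zTy/(2e)$ for an absolute constant $c_0>0$.
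\end{proof}

\begin{remark}
For fixed $t$, Theorem~\ref{thm:integer} shows that the redundancy is $O(zT)$ if and only if $s=\Omega(z)$. Indeed, $(k/T)^{1/(s+1)}\le e^{z/s}$. Conversely, for $s\le z$ the lower bound divided by $zT$ is at least $c\,(s/z)\,e^{(z-1)/(2s)}$, which tends to infinity with $z/s$.
\end{remark}

\appendix

\section{Standard Inequalities}

We refer to~\cite{mitz,cover} for the probabilistic facts below. For $1\le j\le k$ we have $(k/j)^j\le\binom kj\le(ek/j)^j$.

Let $X_1,\dots,X_m$ be random variables with values in $\{0,1\}$. Suppose that each equals 1 with probability at most $p$, conditionally on any values of the previous ones. The Chernoff bound states that
\begin{equation}\label{eq:chernoff}
\Pr[X_1+\dots+X_m\ge x]\le(emp/x)^x\qquad\text{for all } x>0.
\end{equation}
If $v,v'\in\{\pm1\}^d$ are uniform and independent, then Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
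\Pr[\,|v\cdot v'|\ge x\,]\le2\exp(-x^2/(2d))\qquad\text{for all } x>0.
\end{equation}

The entropy of a tuple of random variables is at most the sum of their entropies, and $H(X)=H(f(X))+H(X\mid f(X))$ for every function $f$.

Finally, the function $\varphi(x)=x\log(e/x)$, with $\varphi(0)=0$, is increasing and concave on $[0,1]$. On this interval it satisfies $x\le\varphi(x)\le2\varphi(x/2)$ and
\begin{equation}\label{eq:phi}
\varphi(2^{-u}x)\le(1+u)\,2^{-u}\,\varphi(x)\qquad\text{for all } u\ge0.
\end{equation}
Since $-(1-x)\log(1-x)\le x$, the indicator of an event of probability $x$ has entropy at most $\varphi(x)$.

\end{document}
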